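# The dimension limit for determining vector error correction models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find how fast the dimension $m$ of a vector error correction model (VECM) may grow with the sample size $T$ when the model has no explosive roots but no stability margin is assumed. The maximal lag is fixed, the coefficient matrices are bounded in norm, and the innovation covariance is unknown and well conditioned. The standardized innovations have independent components with $4+\delta$ moments and bounded densities. The minimax rate for the cointegration matrix is then $\sqrt{m/T}+m^2/T$ in spectral norm and $T^{-1/2}+m^2/T$ for one entry, both capped at one. Lag-augmented least squares attains these rates whenever they tend to zero. With at least three candidate lags, the rank and the active lags can be jointly selected, uniformly at every fixed signal strength, if and only if $m=o(T^{1/2})$. The lower bounds use Gaussian $I(1)$ systems of known rank whose differences are stationary with large variances. If second moments are at most $e^L$, with $L$ at least a constant multiple of $\log T$, the results hold with $m^2$ replaced by $m\min(m,L)$.

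*JEL classification:* C32, C52

*Keywords:* High-dimensional time series; VECM; Minimax rate; Lag selection; Lag augmentation

## 1. Introduction

Large systems of prices, spreads and interest rates are commonly described by a vector error correction model. Conclusions about which market adjusts to which rest on its loadings, its active lags and its innovation covariance. Liang and Schienle (2019) showed that the cointegration rank and the active lags can be selected consistently when $m=O(T^{1/4-\varepsilon})$. They impose the usual root condition, norm bounds and $4+\delta$ moments, and state no uniform stability margin. They left faster growth of the dimension as an open problem. Since each equation has of order $m$ coefficients, one might expect the true limit to be $m=o(T)$.

In this paper we show that the limit is $m=o(T^{1/2})$, and we find the minimax rates below it. We assume a fixed maximal lag, bounded coefficient matrices and no explosive roots. The innovations are serially independent, with $4+\delta$ moments, bounded densities and an unknown, well-conditioned covariance. Let $e^L$ bound the second moments of the series, where $L=\infty$ is allowed. The difficulty of the problem is governed by

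$$\mu=\frac{m\min(m,L)}{T}.$$

When $\mu\to0$, the minimax rate for the cointegration matrix $\Pi$ is $\sqrt{m/T}+\mu$, and for one entry it is $T^{-1/2}+\mu$. For $m=o(T)$ this gives the following necessary and sufficient conditions. Each task is to be solved uniformly over the model class, and $C$ is a sufficiently large constant.

| Task | No moment bound on the series | Second moments at most $T^C$ |
|---|---|---|
| Estimate one entry of $\Pi$ at rate $T^{-1/2}$ | $m=O(T^{1/4})$ | $m=O(T^{1/2}/\log T)$ |
| Estimate $\Pi$ at rate $\sqrt{m/T}$ | $m=O(T^{1/3})$ | $m=O(T/\log^2T)$ |
| Estimate $\Pi$ consistently | $m=o(T^{1/2})$ | $m=o(T/\log T)$ |
| Select rank and active lags at every fixed signal strength (three or more candidate lags) | $m=o(T^{1/2})$ | $m=o(T/\log T)$ |

The main contribution is the lower bound. We construct two families of Gaussian systems. In the first, two groups of series are independent. In the second, the groups have cross effects and shock correlations of size $\min(1,\mu)$. No procedure can tell the families apart, even if the cointegration space is known.

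High-dimensional cointegration has also been studied by Onatski and Wang (2018) and Bykhovskaya and Gorin (2022), who analyse cointegration tests when $m$ is proportional to $T$, and by Zhang et al. (2019), who estimate the cointegration space. These papers do not give minimax rates for the coefficients.

The closest bounds come from system identification. For a non-explosive first-order system started at zero, Simchowitz et al. (2018) bound the least squares error through the log-determinant of the controllability Gramian; see also Sarkar and Rakhlin (2019). In the worst case this is of order $m/\sqrt T$, up to logarithms. Zhou and Tu (2026) sharpen the instance-specific bounds. The lower bounds of Simchowitz et al. (2018) and Jedra and Proutiere (2019) are at most of order $\sqrt{m/T}$. Tsiamis and Pappas (2021) obtain much larger ones, but use degenerate noise. Naeem et al. (2023) point out that large Jordan blocks create exponentially large states and trouble least squares. To our knowledge, it was not known that order $m^2$ observations can be necessary for every estimator when the innovation covariance is well conditioned.

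Several of our tools are classical. Lag augmentation is due to Toda and Yamamoto (1995) and Dolado and Lütkepohl (1996), and Montiel Olea and Plagborg-Møller (2021) use it to obtain uniformity over the roots. Our upper bound uses the recursive least squares identity, as in Lai and Wei (1982), and a small-ball and covering argument in the spirit of Simchowitz et al. (2018). The lower bound uses spectral factorization by a Riccati equation (Anderson and Moore, 1979) and the method of two priors (Tsybakov, 2009). It is also known that spectral changes on a narrow band are hard to detect when the lag order is unrestricted (Faust, 1999; Pötscher, 2002). Here one lag suffices, and the band is hidden by other series of the system.

Section 2 gives the set-up and the upper bounds. Section 3 contains the lower bounds, Section 4 treats rank and lag selection, and Section 5 concludes. All proofs are in the Appendix.

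We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j$ for the $j$th largest singular value and $\preceq$ for the positive semidefinite order. The $j$th coordinate vector is $\iota_j$, and $a\wedge b=\min(a,b)$. Orthogonal complements $\alpha_\perp,\beta_\perp$ have orthonormal columns. A matrix is stable if its spectral radius is below one. The positive constants $c,C$ may change from line to line and depend at most on the fixed quantities $K,P,\delta$ below.

## 2. Estimation

### 2.1. Set-up

We observe $Y_{-P},\dots,Y_T\in\mathbb R^m$, where

$$\Delta Y_t=\Pi Y_{t-1}+B_1\Delta Y_{t-1}+\dots+B_P\Delta Y_{t-P}+w_t,\qquad t=1,\dots,T. \tag{1}$$

The maximal lag $P\ge1$ is fixed, while $m\ge2$ and all parameters may depend on $T$. With $q=P+1$, define $A_1,\dots,A_q$ by

$$a(z)=(1-z)I-\Pi z-\sum_{j=1}^PB_j(1-z)z^j=I-\sum_{j=1}^qA_jz^j .$$

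Then

$$\Pi=\sum_{j=1}^qA_j-I,\qquad B_j=-\sum_{i>j}A_i. \tag{2}$$

Fix $\delta>0$ and $K\ge4$, with $K$ at least the absolute moment of order $4+\delta$ of a standard normal variable.

**Assumption 2.1.** We have $w_t=\Sigma^{1/2}e_t$ with $K^{-1}I\preceq\Sigma\preceq KI$. The components $e_t^k$, $k\le m$, $t\ge1$, are independent of each other and of $Y_{-P},\dots,Y_0$. Each has mean zero, variance one, a density bounded by $K$, and $\mathbb E|e_t^k|^{4+\delta}\le K$.

**Assumption 2.2.** We have $\det a(z)\ne0$ for $|z|<1$, and $\|\Pi\|\le K$ and $\|B_j\|\le K$ for all $j$.

**Assumption 2.3.** We have $\mathbb EY_tY_t'\preceq e^LI$ for $-P\le t\le T$. If $L=\infty$, nothing is imposed.

Throughout, $C_1\log T\le L\le\infty$, where $C_1\ge1$ is the absolute constant in Theorem 3.1. Let $\mathcal A(L)$ be the class of models satisfying Assumptions 2.1–2.3. It allows every cointegration rank, seasonal unit roots and higher orders of integration. For $L=\infty$ the initial values may have any distribution.

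The lower bounds hold in a much smaller class. Let $\mathcal G_r(L)$ consist of the Gaussian models in $\mathcal A(L)$ with the following properties.

1. $\Pi=\alpha\beta'$ has rank $r$, with $\beta'\beta=I_r$ and $\sigma_r(\alpha)\ge1/K$.
2. Exactly $m-r$ roots of $\det a(z)$ equal one, and the others lie outside the unit circle.
3. $\|(\alpha_\perp'(I-\sum_jB_j)\beta_\perp)^{-1}\|\le K$.
4. $\Delta Y_t$ and $\beta'Y_t$ are stationary.
5. The absolute row sums of $\Sigma$ are at most $K$.
6. The last non-zero $B_j$, if there is one, has an entry of modulus at least $1/K$.

These models satisfy Assumptions 2.1–2.3 of Liang and Schienle (2019) with constants free of $m$ and $T$. For the upper bounds we add bounded densities to their conditions on the errors. We do not cover their extension to serially dependent errors.

### 2.2. Lag-augmented least squares: idea, procedure and statistical results

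Put $X_t=(Y_t',\dots,Y_{t-P}')'$ and $A=(A_1,\dots,A_q)$, so that $Y_t=AX_{t-1}+w_t$. Regress $Y_t$ on both $X_{t-1}$ and $X_{t-q-1}$, using the $N=T-q$ dates $t=q+1,\dots,T$. Let $\hat A$ be the coefficient of $X_{t-1}$ and $\hat\Sigma$ the residual covariance with divisor $N$. Define $\hat\Pi$ and $\hat B_j$ from $\hat A$ through (2).

Once $X_{t-q-1}$ is partialled out, $X_{t-1}$ reduces to a combination of $q$ innovations. The persistence of the system then enters only through a product of two projected innovation matrices. Its cost is therefore $\mu$ rather than $\sqrt\mu$. The estimator needs no knowledge of $L$ or of the rank.

**Theorem 2.1.** *Suppose $\mu\to0$. The following statements hold uniformly over $\mathcal A(L)$ and over non-random unit vectors $u,v$.*

1. $\|\hat\Pi-\Pi\|+\max_j\|\hat B_j-B_j\|+\|\hat\Sigma-\Sigma\|=O_p(\sqrt{m/T}+\mu)$.
2. $u'(\hat\Pi-\Pi)v=O_p(T^{-1/2}+\mu)$.
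3. *If $\sqrt T\mu\to0$, then $u'(\hat\Pi-\Pi)v$ divided by its usual least squares standard error converges in distribution to $N(0,1)$.*

*Parts 2 and 3 also hold for each $B_j$.*

For $L=\infty$, the direct bound on the log-determinant of the design is of order $m^2\log T$. Lemmas A.1 and A.2 remove the logarithm, which is needed to match the lower bound.

## 3. Lower bounds

### 3.1. Connected and unconnected systems that cannot be distinguished

The basic result concerns stationary first-order autoregressions.

**Theorem 3.1.** *There are absolute constants $C_1,C,c>0$ such that the following holds for all large $T$ whenever $m\wedge L\ge C_1\log T$. One can split the $m$ series into two groups, with series 1 in the first and series 2 in the second, and find priors $\pi_0,\pi_1$ on stationary Gaussian models*

$$U_t=\Phi U_{t-1}+w_t,\qquad w_t\sim N(0,\Sigma),$$

*with these properties.*

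1. *Under both priors, $\Phi$ is stable, $\|\Phi\|\le2$, $\|(I-\Phi)^{-1}\|\le2$, $\tfrac12I\preceq\Sigma\preceq2I$, the absolute row sums of $\Sigma$ are at most 3, and $\operatorname{Var}(U_t)\preceq e^LI/(4T^2)$.*
2. *In every model drawn from $\pi_0$, the two groups are independent processes. In particular, $\Phi_{21}=\Sigma_{21}=0$.*
3. *In every model drawn from $\pi_1$, $|\Phi_{21}|\ge c(1\wedge\mu)$ and $|\Sigma_{21}|\ge c(1\wedge\mu)$.*
4. *The two mixture distributions of $(U_t)_{|t|\le T}$ are within $C/T$ in total variation.*

The idea comes from the Kolmogorov–Szegő formula, which expresses $\log\det\Sigma$ as the average log-determinant of the spectral density. A chain of $d$ series can produce a spectral peak of height $e^{cd}$. Removing this peak on a band of width $\omega$ changes $\log\det\Sigma$ by order $d\omega$. We remove it in such a way that the process remains a first-order autoregression and the change is concentrated in a few entries.

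The band contains about $\omega T$ Fourier frequencies. The same number of additional, nearly periodic series can hide all of them. We may therefore take $\omega$ of order $m/T$ and $d$ of order $m\wedge L$, which gives $d\omega$ of order $\mu$.

**Remark 3.1.** Under $\pi_0$, no shock in one group contributes to a forecast error in the other, at any horizon. Under $\pi_1$, the shock of series 1 explains a share of order at least $(1\wedge\mu)^2$ of the one-step forecast error variance of series 2. Variance decompositions of the kind used to measure interconnectedness thus cannot be estimated uniformly consistently unless $\mu\to0$.

### 3.2. Minimax rates

Cumulating all but $r$ of the series turns the models of Theorem 3.1 into VECMs of rank $r$.

**Theorem 3.2.** *Let $1\le r\le m/2$. For all large $T$,*

$$\inf_{\tilde\Pi}\sup_{\mathcal G_r(L)}\mathbb P\Big(\|\tilde\Pi-\Pi\|\ge c\min\{1,\sqrt{m/T}+\mu\}\Big)\ge\frac14,$$

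$$\inf_{\tilde\Pi}\sup_{\mathcal G_r(L)}\mathbb P\Big(|\tilde\Pi_{21}-\Pi_{21}|\ge c\min\{1,T^{-1/2}+\mu\}\Big)\ge\frac14,$$

*where the infima run over all estimators. Both bounds remain true if the cointegration space is known.*

The estimator $\tilde\Pi=0$ has error at most $K$. Theorems 2.1 and 3.2 therefore give the minimax rates for all $m$, on both $\mathcal G_r(L)$ and $\mathcal A(L)$. Having few cointegrating relations does not help, since the rates are the same for $r=1$.

## 4. Rank and lag selection

Let $r=\operatorname{rank}\Pi$, and let $I_B=\{j:B_j\ne0\}$ be the set of active lags, which need not be consecutive. Call a model *$\varepsilon$-separated* if every non-zero singular value of $\Pi$ is at least $\varepsilon$ and every non-zero $B_j$ has an entry of modulus at least $\varepsilon$. For a threshold $\lambda_T$, put

$$\hat r=\#\{j:\sigma_j(\hat\Pi)>\lambda_T\},\qquad \hat I_B=\{j:\|\hat B_j\|>\lambda_T\}.$$

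**Theorem 4.1.**

1. *If $\mu\to0$ and $\sqrt{m/T}+\mu=o(\lambda_T)$, then $\mathbb P(\hat r=r,\ \hat I_B=I_B)\to1$ uniformly over the $2\lambda_T$-separated models in $\mathcal A(L)$.*
2. *Let $P\ge3$, $1\le r\le m/2$ and $m\ge C_1\log T$. For all large $T$, every estimator of $I_B$ is wrong with probability at least $\frac12-C/T$ at some $c(1\wedge\mu)$-separated model in $\mathcal G_r(L)$.*

**Corollary 4.1.** *Let $P\ge3$. The pair $(r,I_B)$ can be selected consistently, uniformly over the $\varepsilon$-separated models in $\mathcal A(L)$, for every fixed $\varepsilon>0$, if and only if $\mu\to0$. For $L=\infty$ this means $m=o(T^{1/2})$.*

**Remark 4.1.** Liang and Schienle (2019) allow weak loadings, with $\sigma_r(\alpha)\ge cr^{-\tau}$ and $r=O(m^{1/(2\tau+1)})$. These conditions imply $\sigma_r(\alpha)\ge cm^{-1/2}$. Under Assumption 2.1, part 1 covers all such loadings for $m=o(T^{2/5})$.

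**Remark 4.2.** The impossibility in part 2 concerns the active lag set. The models in its proof share the same rank, cointegration space and largest active lag. It does not rule out learning those features in higher dimensions.

## 5. Conclusion

Under the root condition and Assumption 2.1, with bounded coefficients and a fixed maximal lag, a VECM can be estimated uniformly consistently exactly when $m=o(T^{1/2})$. With three or more candidate lags, the same limit applies to joint rank and lag selection. The exponent $1/4$ is the limit for root-$T$ estimation of a single entry of $\Pi$. A bound $e^L$ on the second moments relaxes these limits by replacing $m^2$ with $m(m\wedge L)$.

Our lower bounds rely on an unknown innovation covariance and on stationary initial values for the $I(0)$ components. We do not know whether the term $\mu$ is also necessary for systems started at zero.

## Appendix A. Proofs

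### Proof of Theorem 2.1

Put $n=qm$ and $\kappa=(m\wedge L)+\log T$. Treating $m\ge\log T$ and $m<\log T$ separately gives

$$m\kappa/T\le2\mu+o(T^{-1/2}). \tag{A.1}$$

Also $m/T\to0$, so we may assume that $T$ exceeds any fixed multiple of $m$. Let $F$ be the $n\times n$ companion matrix of $a(z)$. Its spectral radius is at most one.

**Lemma A.1.** *Let $F$ be any $n\times n$ matrix with spectral radius at most one, let $v,b$ be vectors, and let $M\ge6n$. The matrix $H=(v'F^{t-s}b\,\mathbf 1_{t\ge s})_{t,s=0}^{M-1}$ satisfies $\sigma_{4n}(H)\ge e^{-Cn}\sigma_1(H)$ for an absolute constant $C$.*

**Proof.** Let $\rho=e^{-n/M}$, so that $1-\rho\ge n/(2M)$. Let $H_\rho$ be defined like $H$, with $\rho F$ in place of $F$. It is the conjugate of $H$ by $\operatorname{diag}(\rho^t)$, so corresponding singular values differ by a factor of at most $e^n$. It suffices to treat $H_\rho$.

Write
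$$g(z)=v'(I-\rho zF)^{-1}b=\frac{p(z)}{\chi(z)},\qquad \chi(z)=\prod_{j=1}^n(1-\rho\lambda_jz),$$
where $\deg p\le n-1$ and the $\lambda_j$ are the eigenvalues of $F$. Let $z_*$ maximize $|g|$ on the unit circle. Since $H_\rho$ is a Toeplitz matrix with symbol $g$, we have $\sigma_1(H_\rho)\le|g(z_*)|$.

Consider the $6n$ roots of unity of order $M$ nearest to $z_*$. Each such point $z$ satisfies $|z-z_*|\le6\pi n/M$. Hence
$$\frac{|\chi(z)|}{|\chi(z_*)|}\le\Big(1+\frac{|z-z_*|}{1-\rho}\Big)^n\le e^{Cn}.$$
Choose any $n$ of these points, $z_1,\dots,z_n$. The $i$th smallest distance from one of them to the others is at least $2i/M$. Lagrange interpolation gives
$$|p(z_*)|\le n\,\frac{(6\pi n/M)^{n-1}}{(2/M)^{n-1}(n-1)!}\max_j|p(z_j)|\le e^{Cn}\max_j|p(z_j)|.$$
Thus any $n$ of the $6n$ points include one at which $|g|\ge e^{-Cn}|g(z_*)|$. At least $5n$ of the points therefore have this property.

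Add to $H_\rho$ the matrix with entries
$$\sum_{l\ge1}v'(\rho F)^{t-s+lM}b=v'(\rho F)^t\big(I-(\rho F)^M\big)^{-1}(\rho F)^{M-s}b,$$
which has rank at most $n$. The sum is a circulant matrix whose singular values are the values of $|g|$ at the $M$th roots of unity. Its $5n$th singular value is at most $\sigma_{4n}(H_\rho)$. So $\sigma_{4n}(H_\rho)\ge e^{-Cn}|g(z_*)|$. ∎

Let $Z=(X_0,\dots,X_{N-1})$ be the matrix of the added regressors, and let $\Gamma=\mathbb E(ZZ'\mid X_0)$. This matrix is positive definite because $X_q$ has a nonsingular conditional covariance.

**Lemma A.2.** *With probability at least $1-C/T$, we have $ZZ'\succeq e^{-C\kappa}\Gamma$.*

**Proof.** Condition on $X_0$, and let $e\in\mathbb R^{mT}$ stack $e_1,\dots,e_T$. For $v$ with $v'\Gamma v=1$, write $Z'v=\nu+He$ with non-random $\nu$ and $H$. Then $\|\nu\|^2+\|H\|_F^2=1$. We first show that

$$\sigma_{4n}(H)\ge e^{-C\kappa}\|H\|_F. \tag{A.2}$$

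Delete the first row of $H$ and the columns for dates after $N-1$, all of which vanish. After reordering columns, $H=(H_1,\dots,H_m)$, where $H_i$ collects the responses to the $i$th component of the innovations. Each $H_i$ has the form in Lemma A.1 with $M=N-1$. Hence
$$\sigma_{4n}(H)\ge\max_i\sigma_{4n}(H_i)\ge e^{-Cn}\|H\|_F/\sqrt{mN}.$$
This proves (A.2) if $m\le L$.

Now let $L<m$. By Markov's inequality, $\operatorname{tr}\Gamma\le T^3e^L$ outside a set of values of $X_0$ of probability at most $1/T$. We discard that set, so $\|v\|^2\ge T^{-3}e^{-L}$. The map from $(Y_1,\dots,Y_T)$ to $e$ is affine, and its linear part has norm at most $C$. The conditional covariance of $(Y_1,\dots,Y_T)$ is therefore at least $cI$. The vectors $X_q,X_{2q},\dots,X_{4nq}$ are disjoint subvectors of it, so $\sigma_{4n}(H)\ge c\|v\|$. This proves (A.2) in the second case.

Let the columns of $V_0$ be the first $4n$ right singular vectors of $H$. By the Cauchy–Binet formula, some maximal minor of $V_0$ has modulus at least $(mT)^{-2n}\ge T^{-4n}$. Conditioning on the coordinates of $e$ outside this minor shows that $V_0'e$ has a density bounded by $(KT)^{4n}$. The event $\|Z'v\|\le\epsilon$ confines $V_0'e$ to a ball of radius $\epsilon/\sigma_{4n}(H)$. If $\|H\|_F\ge\sqrt\epsilon$, then (A.2) gives

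$$\mathbb P(\|Z'v\|\le\epsilon)\le(e^{C_2\kappa}\sqrt\epsilon)^{4n} \tag{A.3}$$

for a constant $C_2$.

Take $\epsilon=T^{-4}e^{-4C_2\kappa}$. The event $\|e\|^2\le T^3$ has probability at least $1-1/T$. On it, $\|Z'v\|\le T^2$ for all $v$ with $v'\Gamma v=1$. On the same event, $\|Z'v\|\ge1/2$ for those $v$ with $\|H\|_F<\sqrt\epsilon$.

Cover the unit sphere of the norm $(v'\Gamma v)^{1/2}$ by a net of mesh $\epsilon/(2T^2)$ with at most $(5T^2/\epsilon)^n$ points. The union bound for (A.3) over the net is at most $(5/T^2)^n$. Outside the exceptional events, $\|Z'v\|\ge\epsilon$ on the net, and hence $\|Z'v\|\ge\epsilon/2$ on the sphere. ∎

For $0\le j\le q$, let $E_j$ be the $m\times N$ matrix with columns $e_{t-j}$, $t=q+1,\dots,T$. Stack $E_0,\dots,E_q$ into a matrix $E$, and put $P_Z=Z'(ZZ')^{-1}Z$.

We use the following theorem of Vershynin (2011). Let $B$ be a fixed $n_1\times n_0$ matrix. Let $\Xi$ be an $n_0\times n_2$ matrix with independent centred entries whose absolute moments of order $4+\delta$ are at most $K$. Then

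$$\mathbb E\|B\Xi\|\le C\|B\|(\sqrt{n_1}+\sqrt{n_2}). \tag{A.4}$$

**Lemma A.3.** *For $0\le j\le q$ and a non-random unit vector $u$,*

$$\|EE'-NI\|=O_p(\sqrt{mT}),\qquad \|u'E_jP_Z\|^2=O_p(m\kappa),\qquad \|E_jP_Z\|^2=O_p(m\kappa+\sqrt{mT}).$$

**Proof.** Split the columns of $E$ by their residue modulo $q+1$. Each resulting matrix $\Xi$ has independent entries. The diagonal of $\Xi\Xi'-\mathbb E\Xi\Xi'$ has expected squared Euclidean norm at most $CmT$. The off-diagonal part is four times the average, over all row subsets $S$, of the matrix whose only non-zero block is $\Xi_S\Xi_{S^c}'$. Apply (A.4) conditionally on $\Xi_S$, and then with $B=I$. This gives
$$\mathbb E\|\Xi_S\Xi_{S^c}'\|\le C\sqrt m\,\mathbb E\|\Xi_S\|\le C\sqrt{mT},$$
which proves the first claim.

Let $V=e^{-C\kappa}\Gamma$ be the lower bound in Lemma A.2. For $s=1,\dots,N$, put
$$z_s=X_{s-1},\qquad x_s=u'e_{s+q-j},\qquad S_s=V+\sum_{i\le s}z_iz_i',$$
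$$h_s=z_s'S_s^{-1}z_s,\qquad \hat x_s=z_s'S_{s-1}^{-1}\sum_{i<s}z_ix_i.$$
Both $h_s$ and $\hat x_s$ are functions of $X_0$ and of innovations dated before $s+q-j$. Updating the minimum of $\sum_{i\le s}(x_i-\theta'z_i)^2+\theta'V\theta$ one observation at a time gives the recursive least squares identity

$$Q(u):=u'E_jZ'S_N^{-1}ZE_j'u=\sum_sx_s^2-\sum_s(1-h_s)(x_s-\hat x_s)^2. \tag{A.5}$$

On the event of Lemma A.2, $\|u'E_jP_Z\|^2\le2Q(u)$ for all $u$. Since $1-h_s=\det S_{s-1}/\det S_s$, Jensen's inequality, applied conditionally on $X_0$, gives
$$\mathbb E\sum_sh_s\le\mathbb E\log\det(I+V^{-1}ZZ')\le n\log(1+e^{C\kappa})\le Cm\kappa.$$
The $s$th term on the right of (A.5) has conditional mean $h_s-(1-h_s)\hat x_s^2\le h_s$. So $\mathbb EQ(u)\le Cm\kappa$, which proves the second claim.

For the third claim, put $\zeta_s=(x_s-\hat x_s)^2/(1+\hat x_s^2)$. This variable is nonnegative, with conditional mean one and conditional second moment at most $C$. For $\lambda>0$, the conditional mean of $\exp\{-\lambda(1-h_s)\zeta_s\}$ is therefore at most $\exp\{-\lambda(1-h_s)+C\lambda^2\}$. Take $\lambda=\sqrt{y/N}$. By Markov's inequality, with probability at least $1-e^{-y}$,
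$$\sum_s(1-h_s)(x_s-\hat x_s)^2\ge\sum_s(1-h_s)\zeta_s\ge N-\sum_sh_s-C\sqrt{Ny}.$$
In that case (A.5) gives
$$Q(u)\le\|E_jE_j'-NI\|+\sum_sh_s+C\sqrt{Ny}.$$
The maximum of the quadratic form $Q$ on the unit sphere is at most twice its maximum on a $1/4$-net, which can be chosen with at most $9^m$ points. Taking $y$ to be a large multiple of $m$ completes the proof. ∎

We now prove the theorem. With $\eta_t=(e_{t-1}',\dots,e_{t-q}')'$, we have
$$X_{t-1}=F^qX_{t-q-1}+G\eta_t.$$
The matrix $G$ is block triangular with diagonal blocks $\Sigma^{1/2}$, and $\|G\|,\|G^{-1}\|\le C$. Put $W=E(I-P_Z)E'/N$, and partition it according to $(e_t,\eta_t)$. Lemma A.3 gives
$$\|W-I\|=O_p(\sqrt{m/T}+m\kappa/T)=o_p(1).$$
By the Frisch–Waugh theorem,
$$\hat A-A=\Sigma^{1/2}W_{01}W_{11}^{-1}G^{-1},\qquad \hat\Sigma=\Sigma^{1/2}(W_{00}-W_{01}W_{11}^{-1}W_{10})\Sigma^{1/2}.$$
Together with (2) and (A.1), this proves part 1.

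By (2), each error in parts 2 and 3 equals $u'(\hat A-A)\bar v$ for a non-random $\bar v$ with $1\le\|\bar v\|\le\sqrt q$. Put $\tilde u=\Sigma^{1/2}u$ and $\tilde v=G^{-1}\bar v$. Replacing $W_{11}^{-1}$ by $I$ costs $O_p(\|W-I\|^2)=O_p(m\kappa/T)$. Removing $P_Z$ from $\tilde u'W_{01}\tilde v$ also costs $O_p(m\kappa/T)$, by the second claim of Lemma A.3 and the Cauchy–Schwarz inequality. Hence
$$u'(\hat A-A)\bar v=\frac1N\sum_{t=q+1}^T(\tilde u'e_t)(\tilde v'\eta_t)+O_p(m\kappa/T).$$
The summands are centred, uncorrelated and $q$-dependent. They have bounded fourth moments and variance $\|\tilde u\|^2\|\tilde v\|^2\in[c,C]$. With (A.1), this proves part 2.

The usual squared standard error is
$$\frac{(u'\hat\Sigma u)\,\tilde v'W_{11}^{-1}\tilde v}{N}=\frac{\|\tilde u\|^2\|\tilde v\|^2}{N}\,(1+o_p(1)).$$
Part 3 follows from the central limit theorem for $q$-dependent arrays. ∎

### Proof of Theorem 3.1

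Spectral densities are normalized so that the autocovariance at lag $t$ is $(2\pi)^{-1}\int_0^{2\pi}e^{i\lambda t}f(\lambda)\,d\lambda$. The first lemma gives two autoregressions whose spectra nearly agree away from frequency $\pi$.

**Lemma A.4.** *There is an absolute constant $c_0>0$ with the following property. Whenever $2^{-d}\le\omega\le c_0/d$, there are two $d$-dimensional first-order autoregressions, with stable coefficients $\Phi_0,\Phi_1$, innovation covariances $\Sigma_0=I$ and $\Sigma_1$, and spectral densities $f_0,f_1$, such that:*

1. *$\|I+\Phi_i\|\le2/3$, $\|I-\Sigma_1\|\le1/16$, and the absolute row sums of $I-\Sigma_1$ are at most one.*
2. *$|(\Phi_1-\Phi_0)_{11}|\ge d\omega/8$ and $|(\Sigma_1-\Sigma_0)_{11}|\ge d\omega/8$.*
3. *$I/7\preceq f_1\preceq f_0\preceq2^{12d}I$ everywhere, and $f_0\preceq(1+2^{-d})f_1$ for $|\lambda-\pi|\ge512\omega$.*

**Proof.** *Step 1: a chain with a high peak.* Take $c_0\le2^{-13}$, which forces $d\ge13$. Put $\rho=1-\omega$. Let $\ell$ be the smallest integer with $\gamma:=(2\omega)^{-\ell}\ge8^d$. Then $1\le\ell\le d/2$ and $\gamma\le16^d$.

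Define a nilpotent matrix $J$ by $J\iota_j=s_j\iota_{j+1}$ for $j<d$ and $J\iota_d=0$, where $s_j=1/2$ for $j\le\ell$ and $s_j=\omega$ for $j>\ell$. Put
$$F_0=\rho I+J,\qquad g=2^{-d}\omega\,\iota_d,\qquad h(z)=g'(I-F_0z)^{-1}.$$
Let $z=e^{i\theta}$ with $|\theta|\le\pi$, and let $\varphi=\omega/|1-\rho z|\le1$. For $i\ge j$, entry $(i,j)$ of $(I-F_0z)^{-1}$ has modulus
$$\frac{s_j\cdots s_{i-1}}{|1-\rho z|^{i-j+1}}\le\frac\gamma\omega\le32^d,$$
and the other entries vanish. Consequently

$$\|(I-F_0z)^{-1}\|\le2^{6d},\qquad |h_j(z)|=2^{-d}(2\omega)^{-(\ell-j+1)_+}\varphi^{\,d-j+1}. \tag{A.6}$$

We have $\varphi\ge1/2$ for $|\theta|\le\omega$, and $\varphi\le2\omega/|\theta|$ for all $\theta\ne0$. It follows that

$$|h_1|\ge2^d\ \text{ if }|\theta|\le\omega,\qquad \|h\|^2\le d\,4^{-d}\ \text{ if }|\theta|\ge512\omega,\qquad \|h\|^2\le d\,64^d\ \text{ always}. \tag{A.7}$$

For the middle bound, note that $|h_j|\le2^{-d}$ for $j>\ell$, while $|h_j|\le2^{-d}16^d256^{-d/2}=2^{-d}$ for $j\le\ell$.

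*Step 2: removing the peak.* Consider the equation

$$\Omega=gg'+F_0'\Omega(I+\Omega)^{-1}F_0. \tag{A.8}$$

Its right side is increasing in $\Omega\succeq0$ and is at most $gg'+F_0'\Omega F_0$. Iteration from zero therefore converges to a solution with

$$0\preceq\Omega\preceq\sum_{t\ge0}(F_0')^tgg'F_0^t. \tag{A.9}$$

If $\Omega x=0$, then (A.8) gives $g'x=0$ and $\Omega F_0x=0$. Hence $g'J^tx=0$ for all $t$, which forces $x=0$. So $\Omega$ is positive definite.

Put $\Sigma_1=(I+\Omega)^{-1}$ and $F_1=\Sigma_1F_0$. Equation (A.8) becomes $\Omega=gg'+F_1'(\Omega+\Omega^2)F_1$. Evaluating this at an eigenvector of $F_1$ shows that $F_1$ is stable. Expanding and using (A.8), we find for $|z|=1$ that

$$\begin{aligned}(I-F_1z)^*\Sigma_1^{-1}(I-F_1z)&=(I-F_0z)^*(I-F_0z)+gg'\\&=(I-F_0z)^*(I+h^*h)(I-F_0z).\end{aligned} \tag{A.10}$$

Set $\Phi_i=-F_i$, which shifts frequencies by $\pi$. The left side of (A.10) is then $f_1^{-1}$, and $(I-F_0z)^*(I-F_0z)$ is $f_0^{-1}$. Claim 3 follows from (A.6), (A.7) and $\|F_0\|\le3/2$.

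*Step 3: the total change.* Take log-determinants in (A.10) and average over the circle. Since $F_0$ and $F_1$ are stable, $\log|\det(I-F_iz)|$ has average zero. Thus
$$\tau:=\log\det(I+\Omega)=\frac1{2\pi}\int_{-\pi}^{\pi}\log(1+\|h\|^2)\,d\theta.$$
By (A.7), $0.4\,d\omega\le\tau\le Cd\omega$. Also $\tau\le\operatorname{tr}\Omega\le e^\tau-1$. Choose $c_0$ so small that

$$\operatorname{tr}\Omega+2d\omega\le1/16. \tag{A.11}$$

*Step 4: the change is concentrated.* Let $\tilde J=\Omega^{1/2}J\Omega^{-1/2}$ and $\tilde F=\rho I+\tilde J$. Equation (A.8) gives $\|(I+\Omega)^{-1/2}\tilde F\|\le1$, so $\tilde F\tilde F'\preceq I+\Omega$. Since $\operatorname{tr}\tilde J=0$, taking traces yields
$$d\rho^2+\|\tilde J\|_F^2\le d+\operatorname{tr}\Omega.$$
By (A.11), $\|\tilde J\|\le1/4$. Applying $\tilde J$ to $\Omega^{1/2}\iota_j$ gives $\Omega_{j+1,j+1}\le\Omega_{jj}/4$ for $j\le\ell$. For $j>\ell$, (A.9) and Parseval's identity give $\Omega_{jj}\le\max_{|z|=1}|h_j|^2\le4^{-d}$. Hence
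$$0.4\,d\omega\le\operatorname{tr}\Omega\le\tfrac43\Omega_{11}+d\,4^{-d}.$$
As $d\,4^{-d}\le2^{-13}d\omega$, we conclude that $\Omega_{11}\ge d\omega/4$.

Finally put $M=I-\Sigma_1=\Omega(I+\Omega)^{-1}$, so that $\frac{16}{17}\Omega\preceq M\preceq\Omega$. Then $|M_{ij}|\le(\Omega_{ii}\Omega_{jj})^{1/2}$, and in particular $|M_{12}|\le\Omega_{11}/2$. Since $F_0-F_1=MF_0$,
$$(F_0-F_1)_{11}=\rho M_{11}+M_{12}/2\ge\Omega_{11}/2.$$
This proves claim 2. Claim 1 follows from $\|M\|\le1/16$, from $\|I-F_0\|\le\omega+1/2$, and from $\sum_j\Omega_{jj}^{1/2}\le\frac12+d\,2^{-d}\le1$. ∎

We next construct the series that hide the band. Let $k$ and $d$ be integers with

$$4\log_2T\le d\le k/20,\qquad k\le T/100. \tag{A.12}$$

Put $\theta_l=\pi l/(2T)$ and $\varrho=(1-2^{-40d})^{1/2}$. For $|l|\le4k$, take independent stationary complex processes

$$D_t^l=-\varrho e^{i\theta_l}D_{t-1}^l+\varepsilon_t^l,$$

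where the real and imaginary parts of the $\varepsilon_t^l$ are independent standard normal variables. The real and imaginary parts of these processes form a stable first-order autoregression of dimension $16k+2$, with identity innovation covariance. We call it a *mask*.

Let $D_t$ stack two independent masks. Let $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$, where each block is $d\times(16k+2)$ and the entries of the blocks are independent $N(0,4^{-d})$ variables, independent of $D$.

**Lemma A.5.** *Let $\xi^0,\xi^1$ be centred stationary Gaussian processes in $\mathbb R^{2d}$, independent of $(\Lambda,D)$. Suppose their spectral densities satisfy*
$$C^{-1}I\preceq f_1\preceq f_0\preceq C2^{12d}I,\qquad f_0\preceq(1+2^{-d})f_1\ \text{ for }|\lambda-\pi|\ge k/T,$$
*with an absolute constant $C$. Then the distributions of $(\xi_t^i+\Lambda D_t,\ D_t)_{|t|\le T}$ for $i=0,1$ are within $O(1/T)$ in total variation.*

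**Proof.** *Step 1: few frequencies span the band.* Let $\psi$ be the convolution of the indicator of $[-3T/2,3T/2]$ with $k$ uniform densities on $[-T/(2k),T/(2k)]$. It equals one on $[-T,T]$ and vanishes outside $[-2T,2T]$. Expanding $\psi(t)e^{i\theta t}$ in a Fourier series of period $4T$ gives, for $|t|\le T$,
$$e^{i\theta t}=\sum_{l\in\mathbb Z}c_l(\theta)e^{i\theta_lt},\qquad |c_l(\theta)|\le\min\Big\{1,\Big(\frac{2k}{T|\theta_l-\theta|}\Big)^k\Big\}.$$
If $|\theta|\le k/T$ and $|l|>4k$, then $T|\theta_l-\theta|\ge|l|$. Hence

$$\sum_{|l|>4k}|c_l(\theta)|\le2\int_{4k}^\infty(2k/x)^k\,dx\le16\cdot2^{-k}. \tag{A.13}$$

*Step 2: a mask reproduces these frequencies.* We have
$$\mathbb E|D_t^l-(-1)^te^{i\theta_lt}D_0^l|^2=\frac{4(1-\varrho^{|t|})}{1-\varrho^2}\le4|t|.$$
Moreover, $2^{-40d}|D_0^l|^2$ is chi-squared with two degrees of freedom. With probability at least $1-C/T$, therefore, both masks satisfy
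$$|D_t^l-(-1)^te^{i\theta_lt}D_0^l|\le T^2,\qquad |D_0^l|\ge2^{20d}/T$$
for all $|l|\le4k$ and $|t|\le T$. We condition on a value of $D$ in this event.

Let $\mathbf D$ be the real $(16k+2)\times(2T+1)$ data matrix of either mask. For $|\theta|\le k/T$, put $x_\theta=((-1)^te^{i\theta t})_{|t|\le T}$. Define a complex vector $b_\theta$ by the coefficients in
$$(\mathbf D'b_\theta)_t=\sum_{|l|\le4k}c_l(\theta)D_t^l/D_0^l.$$
Then $\|b_\theta\|^2\le2T^32^{-40d}$. By (A.12) and (A.13), every entry of $x_\theta-\mathbf D'b_\theta$ has modulus at most
$$16\cdot2^{-k}+T^42^{-20d}\le17\cdot2^{-19d}.$$
It follows that

$$x_\theta^*(C^{-1}I+4^{-d}\mathbf D'\mathbf D)^{-1}x_\theta=\min_b\big\{C\|x_\theta-\mathbf D'b\|^2+4^d\|b\|^2\big\}=O(2^{-37d}). \tag{A.14}$$

*Step 3: comparing the conditional distributions.* Given $D$, the vector $(\xi_t^i+\Lambda D_t)_{|t|\le T}$ is centred Gaussian with covariance $R_i+R_D$. Here $R_i$ is the covariance of $(\xi_t^i)_{|t|\le T}$. The matrix $R_D$ is block diagonal over the $2d$ series, with blocks $4^{-d}\mathbf D'\mathbf D$.

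Split $R_0-R_1=R_{\rm in}+R_{\rm out}$ according to whether $|\lambda-\pi|<k/T$ in the spectral integral. Both parts are positive semidefinite. Twice the Kullback–Leibler divergence between the two conditional distributions is therefore at most
$$\operatorname{tr}\{(R_1+R_D)^{-1}(R_{\rm in}+R_{\rm out})\}.$$
Since $R_{\rm out}\preceq2^{-d}R_1$, its contribution is at most $2^{-d}\,2d(2T+1)=O(T^{-2})$. For the other part we have $R_1\succeq C^{-1}I$ and
$$R_{\rm in}\preceq\frac{C2^{12d}}{2\pi}\int_{|\theta|\le k/T}I_{2d}\otimes x_\theta x_\theta^*\,d\theta.$$
By (A.14), its contribution is $O(d\,2^{-25d})=O(T^{-2})$. Pinsker's inequality bounds the conditional total variation by $O(1/T)$. As $D$ has the same distribution in both cases, the lemma follows. ∎

We now prove the theorem. Take

$$k=\Big\lfloor\frac{m\wedge T}{100}\Big\rfloor,\qquad d=\Big\lfloor\frac k{20}\wedge\frac L{30}\Big\rfloor,\qquad \omega=\frac k{512T}\wedge\frac{c_0}d.$$

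If $C_1$ and $T$ are large, then (A.12) holds, $\omega\ge2^{-d}$, and $d\omega\ge c(1\wedge\mu)$.

Let $O=2^{-1/2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}$. For $i=0,1$, let $\xi^i$ be the stationary Gaussian autoregression with coefficient and innovation covariance
$$\bar\Phi_i=O\operatorname{diag}(\Phi_i,\Phi_0)O',\qquad \bar\Sigma_i=O\operatorname{diag}(\Sigma_i,I)O'.$$
For $i=0$, its two halves are independent. For $i=1$, the off-diagonal blocks are $(\Phi_1-\Phi_0)/2$ and $(\Sigma_1-I)/2$. By claim 3 of Lemma A.4, these processes satisfy the conditions of Lemma A.5.

Let $U_t$ consist of $\xi_t^i+\Lambda D_t$, of $D_t$, and of independent standard white noises in all remaining coordinates. The first two parts occupy $2d+32k+4\le m/3$ coordinates. Each group contains one half of $\xi^i+\Lambda D$ and its mask, and the white noises are assigned arbitrarily. Label the first coordinates of the two halves as series 1 and 2.

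Given $\Lambda$, the first two parts form a stable autoregression with coefficient and innovation covariance

$$Q\operatorname{diag}(\bar\Phi_i,\Phi_D)Q^{-1},\qquad Q\operatorname{diag}(\bar\Sigma_i,I)Q',\qquad\text{where } Q=\begin{pmatrix}I&\Lambda\\0&I\end{pmatrix} \tag{A.15}$$

and $\Phi_D$ is the coefficient of $D_t$. The upper left blocks in (A.15) are $\bar\Phi_i$ and $\bar\Sigma_i+\Lambda\Lambda'$. Since $\Lambda$ is block diagonal, part 2 of the theorem holds, and part 3 holds with the bound $d\omega/16$.

Define $\pi_i$ by conditioning $\Lambda$ on $\sum_{a,b}|\Lambda_{ab}|\le1/T$. The expectation of this sum is at most $T^22^{-d}\le T^{-2}$. Conditioning thus changes each mixture by at most $1/T$ in total variation, and part 4 follows from Lemma A.5.

Under $\pi_i$ we have $\|Q^{\pm1}\|\le1+1/T$. Also $\|\Phi_D\|\le1$ and $\|(I-\Phi_D)^{-1}\|\le1$, because $|\theta_l|\le2\pi/100$ for $|l|\le4k$. Together with claim 1 of Lemma A.4, this gives the bounds on $\Phi$ and $\Sigma$ in part 1. Finally,
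$$4T^2\|\operatorname{Var}(U_t)\|\le8T^22^{40d}\le2^{41d}\le e^L.\qquad∎$$

### Proof of Theorem 3.2

Let $U_t$ be any model with the properties in part 1 of Theorem 3.1. Choose $r$ coordinates, including series 1. Let $\beta$ consist of the corresponding coordinate vectors, and put $\Theta=I-\beta\beta'$. Define

$$Y_{-P}=U_{-P},\qquad Y_t=\Theta Y_{t-1}+U_t\quad(t>-P). \tag{A.16}$$

Then $Y_t$ satisfies (1) with $a(z)=(I-\Phi z)(I-\Theta z)$. Hence
$$\Pi=\alpha\beta',\qquad\alpha=-(I-\Phi)\beta,\qquad B_1=\Phi\Theta,\qquad B_j=0\ \ (j\ge2),$$
and in particular $\Pi_{21}=\Phi_{21}$.

We have $\sigma_r(\alpha)\ge1/2$ and $\mathbb EY_tY_t'\preceq e^LI$. The matrix $\alpha_\perp'(I-B_1)\beta_\perp=\alpha_\perp'(I-\Phi)\beta_\perp$ has inverse $\beta_\perp'(I-\Phi)^{-1}\alpha_\perp$, of norm at most 2. The root and stationarity conditions hold by construction. So the model lies in $\mathcal G_r(L)$, provided $B_1$ vanishes or has an entry of modulus at least $1/2$.

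*The term $\mu$.* Suppose $m\ge C_1\log T$. Apply (A.16) to the priors of Theorem 3.1, choosing series 1 and $r-1$ white noise coordinates. The diagonal entries of $B_1$ belonging to the masks exceed $1/2$ in modulus. The data are a fixed function of $(U_t)_{|t|\le T}$, so the two mixtures remain within $C/T$.

We have $\Pi_{21}=0$ under $\pi_0$ and $|\Pi_{21}|\ge c(1\wedge\mu)$ under $\pi_1$. Any estimator yields a test between the mixtures by thresholding $|\tilde\Pi_{21}|$ at half this bound. It must therefore have error at least $c(1\wedge\mu)/2$, with probability at least $\frac12-C/T$, at some model. The same then holds in spectral norm. If $m<C_1\log T$, then $\mu\le T^{-1/2}$ for large $T$, and this step is not needed.

*The parametric terms.* Take $\Sigma=I$ and $\Phi=v\iota_1'$, with $v_1=0$ and $\|v\|\le h\le1/2$. Apply (A.16). Then $B_1=0$, and the first column of $\Pi$ is $v-\iota_1$.

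Adjoin the first coordinate of $U_{-P-1}$ to the data. The experiment becomes a Gaussian regression on a white noise regressor. The Kullback–Leibler divergence between the models $v$ and $\bar v$ is thus at most $(T+P+1)\|v-\bar v\|^2/2\le4Th^2$.

The ball of radius $h$ in $\mathbb R^{m-1}$ contains $4^{m-1}$ points at mutual distance at least $h/4$. By Fano's inequality, every estimator has error at least $h/8$, at one of these points, with probability at least
$$1-\frac{4Th^2+\log2}{(m-1)\log4}.$$
This is at least $1/4$ for $h=c(1\wedge\sqrt{m/T})$. Restricting $v$ to multiples of $\iota_2$ and taking $h=cT^{-1/2}$ gives the entrywise bound in the same way.

Taking the larger of the two lower bounds proves each claim. Within each family $\beta$ is fixed, so knowing it does not help. ∎

### Proof of Theorem 4.1

By Theorem 2.1, all the errors $\|\hat\Pi-\Pi\|$ and $\|\hat B_j-B_j\|$ are below $\lambda_T$ with probability tending to one. Weyl's inequality for singular values then gives part 1.

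For part 2, pass both processes $\xi^i$ from the proof of Theorem 3.1 through the same filter $\Psi(z)^{-1}$, where
$$\Psi(z)=I+\tfrac1{10}zI+\tfrac1{10}z^2\bar\Phi_0.$$
We have $\|\Psi(z)-I\|\le1/2$ on the closed unit disc. The filtered processes are therefore stable autoregressions and still satisfy the conditions of Lemma A.5. Their lag polynomials are

$$(I-\bar\Phi_iz)\Psi(z)=I-\big(\bar\Phi_i-\tfrac1{10}I\big)z-\tfrac1{10}(\bar\Phi_i-\bar\Phi_0)z^2-\tfrac1{10}\bar\Phi_i\bar\Phi_0z^3. \tag{A.17}$$

Add the masks and white noises as before, with the same prior on $\Lambda$. Replace one white noise by the stationary scalar process $y_t=y_{t-3}/2+\varepsilon_t$, with standard normal errors. Now apply (A.16), this time letting $\beta$ select $r$ white noise coordinates. The two mixtures are again within $C/T$ in total variation.

The resulting VECMs have $\Pi=-\beta\beta'$. On the cumulated coordinates, $B_1,B_2,B_3$ are the autoregressive coefficients of $U_t$, and each has norm at most 2. The matrix $\alpha_\perp'(I-\sum_jB_j)\beta_\perp$ is the direct sum of
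$$Q\operatorname{diag}\big((I-\bar\Phi_i)\Psi(1),\ I-\Phi_D\big)Q^{-1},$$
the scalar $1/2$ and an identity matrix. Its inverse has norm at most 2. The innovation covariance and the bound on second moments are as before. Under both priors, the masks give $B_1$ an entry of modulus at least $1/2$, and $y_t$ does the same for $B_3$. All these models thus belong to $\mathcal G_r(L)$.

By (A.17), $B_2=0$ under the first prior. Under the second, $|(B_2)_{21}|\ge d\omega/160\ge c(1\wedge\mu)$. So all the models are $c(1\wedge\mu)$-separated, with $I_B=\{1,3\}$ under the first prior and $I_B=\{1,2,3\}$ under the second. The average error probabilities of any rule under the two priors sum to at least $1-C/T$. ∎

### Proof of Corollary 4.1

If $\mu\to0$, then $m/T\to0$, and part 1 of Theorem 4.1 applies with $\lambda_T=\varepsilon/2$. Otherwise $\mu\ge\mu_0>0$ along a subsequence. Along it, $m\ge\sqrt{\mu_0T}\ge C_1\log T$ for large $T$. Part 2 then rules out uniform consistency for $\varepsilon=c(1\wedge\mu_0)$. ∎

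## References

Anderson, B.D.O., Moore, J.B., 1979. Optimal Filtering. Prentice-Hall.

Bykhovskaya, A., Gorin, V., 2022. Cointegration in large VARs. Ann. Statist. 50, 1593–1617.

Dolado, J.J., Lütkepohl, H., 1996. Making Wald tests work for cointegrated VAR systems. Econometric Rev. 15, 369–386.

Faust, J., 1999. Conventional confidence intervals for points on spectrum have confidence level zero. Econometrica 67, 629–637.

Jedra, Y., Proutiere, A., 2019. Sample complexity lower bounds for linear system identification. arXiv:1903.10343.

Lai, T.L., Wei, C.Z., 1982. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann. Statist. 10, 154–166.

Liang, C., Schienle, M., 2019. Determination of vector error correction models in high dimensions. J. Econometrics 208, 418–441.

Montiel Olea, J.L., Plagborg-Møller, M., 2021. Local projection inference is simpler and more robust than you think. Econometrica 89, 1789–1823.

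Naeem, M.A., Khazraei, A., Pajic, M., 2023. From spectral theorem to statistical independence with application to system identification. arXiv:2310.10523.

Onatski, A., Wang, C., 2018. Alternative asymptotics for cointegration tests in large VARs. Econometrica 86, 1465–1478.

Pötscher, B.M., 2002. Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. Econometrica 70, 1035–1065.

Sarkar, T., Rakhlin, A., 2019. Near optimal finite time identification of arbitrary linear dynamical systems. In: International Conference on Machine Learning. arXiv:1812.01251.

Simchowitz, M., Mania, H., Tu, S., Jordan, M.I., Recht, B., 2018. Learning without mixing: towards a sharp analysis of linear system identification. In: Conference on Learning Theory. arXiv:1802.08334.

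Toda, H.Y., Yamamoto, T., 1995. Statistical inference in vector autoregressions with possibly integrated processes. J. Econometrics 66, 225–250.

Tsiamis, A., Pappas, G.J., 2021. Linear systems can be hard to learn. arXiv:2104.01120.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

Vershynin, R., 2011. Spectral norm of products of random and deterministic matrices. Probab. Theory Related Fields 150, 471–509.

Zhang, R., Robinson, P., Yao, Q., 2019. Identifying cointegration by eigenanalysis. J. Amer. Statist. Assoc. 114, 916–927.

Zhou, Y., Tu, S., 2026. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.
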